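# The price of convexity in large-scale association network learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Association networks between many predictors and many responses are often modeled by a coefficient matrix that is both sparse and of low rank. Methods that exploit both features, such as SOFAR, refine a convex initial estimate by a nonconvex step. We ask whether a better convex penalty could replace that step. For $p$ predictors of which $k$ are active, $q$ responses and bounded rank, we determine the best risk of least squares with any convex penalty that can be used in polynomial time. Up to arbitrarily small powers of $q$, it is $q+kq^{\gamma}$, with an explicit exponent $\gamma\in(0,1/2]$, in every polynomial regime. The upper bound is unconditional. It comes from new semidefinite penalties that can improve polynomially on every combination of the group Lasso and the nuclear norm. The lower bound holds however strong the signal is. It assumes the bipartite planted clique conjecture when $k\le\sqrt p$, and otherwise a hypothesis that we verify for low-degree polynomials. When $k\ge\sqrt{pq}$, a simple nonconvex estimator is minimax at all signal strengths. The problem then has no computational gap, yet every tractable convex penalty loses a power of $q$.

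## 1. Introduction

In studies of expression quantitative trait loci, many gene expression levels are regressed on many genetic markers. Few markers matter, and they act through few pathways. Learning the resulting association network calls for variable selection and dimension reduction at the same time.

The standard model is
$$Y=XC^*+E,\tag{1}$$
with responses $Y\in\mathbb R^{n\times q}$, design $X\in\mathbb R^{n\times p}$ and errors $E$. We assume that $C^*$ lies in the class $\mathcal C(k,r)$ of matrices with at most $k$ nonzero rows and rank at most $r\le\min(k,q)$. In units of $\sigma^2/n$, the benchmark squared error is
$$R_0=r(k+q)+k\log p;$$
see Bunea et al. (2012) and Ma et al. (2020). The group Lasso attains $k(q+\log p)$, and the nuclear norm attains $r(p+q)$.

Uematsu et al. (2019) proposed sparse orthogonal factor regression (SOFAR), which penalizes the factors of the singular value decomposition (SVD) $C=UDV^T$. Their theory uses convexity-assisted nonconvex optimization, in which a Lasso estimate is followed by a local nonconvex search. For one layer with $s_a$ predictors and $s_b$ responses, the second step improves the rate from $s_as_b$ to $s_a+s_b$. It also brings local minima and conditions on signal strength and spectral gaps. One would like to know whether it is needed.

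Earlier barriers leave this open. Oymak et al. (2015) showed that combining the usual norms does no better than the best of them, and called for an entirely new relaxation. Richard et al. (2014) gave a tighter relaxation that is hard to compute. The lower bounds of Zhang et al. (2017) concern separable penalties. Celentano and Montanari (2022) treat symmetric convex penalties in proportional asymptotics, where gaps do not grow with the dimension. Planted clique bounds for general algorithms (Berthet and Rigollet, 2013; Ma and Wu, 2015) disappear once the signal is strong.

We answer the question for all tractable convex penalties. First, we construct semidefinite penalties that break the barrier of Oymak et al. (2015), with no condition on singular values or signal strength. Second, we prove a matching conditional lower bound. Third, we show that tractable nonconvex estimators are polynomially better, even uniformly over all signal strengths. For networks that are sparse on both sides, such a separation follows from the planted clique conjecture alone.

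The explanation is that a convex penalty must do more than estimate. It must also *certify* that pure noise has no large sparse singular value. Conversely, we turn sum-of-squares certificates into penalties.

The certification problem has been studied before. d'Orsi et al. (2020) tied it to adversarial robustness in sparse principal component analysis, and gave moment certificates and low-degree lower bounds. Diakonikolas et al. (2025) gave a finer certificate, essentially the case $t=1$ of Lemma 2(b) below. To our knowledge, the general case and the two-way link with convex penalties are new.

Section 2 introduces the estimators, Section 3 presents the theory, and Section 4 treats computation. All proofs are in the Supplementary Material.

## 2. Association network learning via certificates

Write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the Frobenius, operator, nuclear and entrywise maximum norms. The sum of the Euclidean row norms is $\|\cdot\|_{2,1}$, and $|v|$ is the Euclidean norm of a vector. The coordinate projection onto $S$ is $I_S$, and $P^\perp=I-P$.

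### 2.1. Convex estimators

**Definition 1 (Splicing).** A nonempty bounded set $\mathcal Z\subset\mathbb R^{p\times q}$ has the *splicing property* if
$$I_SZP+I_{S^c}Z'P^\perp\in\mathcal Z$$
for all $Z,Z'\in\mathcal Z$, all $S\subset\{1,\dots,p\}$ and all orthogonal projections $P$ on $\mathbb R^q$.

Such a set contains zero. Given $\mathcal Z$ and $R>0$, define
$$\rho(C)=\sup_{Z\in\mathcal Z}\langle Z,C\rangle+(R/r)^{1/2}\|C\|_*+2(R/k)^{1/2}\|C\|_{2,1},\tag{2}$$
$$\widehat C\in\arg\min_C\left\{\tfrac12\|Y-XC\|_F^2+\sigma\sqrt n\,\rho(C)\right\}.\tag{3}$$
The last two terms of (2) are SOFAR penalties, because $\|C\|_*=\|D\|_1$ and $\|C\|_{2,1}=\|UD\|_{2,1}$. Their weights are too small to suppress all the noise. The first term suppresses the part that lies outside both the active rows and the row space of $C^*$.

We use two sets. With $\Gamma=X^TX/n$, the entrywise product $\circ$, and $b$ a large constant times $(q\log p)^{1/2}$, let
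$$\mathcal Z_1=\{Z:\ ZZ^T\preceq q\,\Gamma\circ K+B\text{ for some }K\succeq0,\ K_{ii}=1,\ \|B\|_\infty\le b\}.$$
For $\Gamma=I$, the resulting norm is essentially the relaxation of Bach et al. (2008).

For the second set, let $w$ range over $\{w\in\{0,1\}^p:\sum_iw_i=k\}$ and $v$ over $\mathbb R^q$. Write $f\preccurlyeq_\kappa g$ if $g-f$ agrees on this domain with a sum of squares of polynomials of degree at most $\kappa$. With $z_i$ the rows of $Z$, let
$$\mathcal Z_2=\Big\{Z:\ \sum_iw_i\langle z_i,v\rangle^2\preccurlyeq_\kappa\lambda|v|^2\Big\}.$$

### 2.2. A nonconvex competitor

Suppose that $X^TX=nI$ and that the errors are independent $N(0,\sigma^2)$. Multiplying (1) by $X^T/(\sigma\sqrt n)$ gives the mean model
$$Y=C+G,\tag{4}$$
where $C=\sqrt nC^*/\sigma$ and $G$ is a standard Gaussian $p\times q$ matrix.

In this model, draw an independent copy $G'$ of $G$. Let $\widehat V$ hold the $r$ leading right singular vectors of $Y+G'$. Form $\widehat A$ from $(Y-G')\widehat V$ by setting to zero every row of norm at most $\sqrt2(\sqrt r+2\sqrt{\log p})$. The *two-step estimator* is $\widehat A\widehat V^T$. The scheme follows Cai et al. (2013).

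## 3. Theoretical properties

### 3.1. Technical conditions

**Condition 1 (Design).** The columns of $X$ have norm $\sqrt n$. For constants $c_1,c_2>0$, we have $c_1|u|^2\le|Xu|^2/n\le c_2|u|^2$ whenever $u$ has at most $k_1=\lceil784kc_2/c_1\rceil$ nonzero entries.

**Condition 2 (Error term).** The rows of $E$ are independent $N(0,\Sigma)$ with $\Sigma\preceq\sigma^2I$, and $q\ge\log p$.

**Condition 3 (Polynomial regime).** Model (4) holds, $r$ is fixed and $q\to\infty$. Moreover $p=\lfloor q^\alpha\rfloor$ and $k=\lceil p^\beta\rceil$ for fixed $\alpha\ge1$ and $0<\beta<1$.

When $p\le q$, the nuclear norm already attains $R_0$, so $\alpha<1$ needs no discussion. Under Condition 3, put $t=\lfloor\alpha\rfloor$ and
$$\gamma=\min\left\{\frac12,\ \frac{\alpha(1-\beta)}t,\ \frac12-\frac{\alpha(\beta-1/2)}{t+1}\right\}>0.\tag{5}$$
Thus $\gamma=1/2$ if $\beta\le1/2$, and $\gamma=\min(1/2,1-\beta)$ if $\alpha$ is an integer.

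**Definition 2 (Hidden direction model).** Fix $0<\gamma'<\gamma$, and put $\mu=q^{\gamma'}$ and $\pi=k/(2p)$. With $\phi$ the standard normal density, let
$$f=(1-\pi-\psi)\phi+\tfrac\pi2\{\phi(\cdot-\sqrt\mu)+\phi(\cdot+\sqrt\mu)\}.$$
Here $\psi$ vanishes outside $[-1,1]$. On that interval it is the even polynomial of degree at most $2t$ for which $f$ and $\phi$ have the same moments of orders $0,\dots,2t$. Draw a uniform unit vector $v\in\mathbb R^q$. Then draw $p$ independent rows whose component along $v$ has density $f$, with an independent standard Gaussian component in $v^\perp$.

**Condition 4 (Hardness).** No randomized polynomial-time test has both error probabilities tending to zero in the following problems.

(a) A random graph on $p$ vertices with edge probability $1/2$, against the same graph with a planted clique of size $o(\sqrt p)$.

(b) A $p\times q$ matrix of independent signs, against the same matrix with a random $k'\times\ell$ submatrix set to one, where $k'=o(\sqrt p)$ and $\ell=o(\sqrt q)$.

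(c) A standard Gaussian $p\times q$ matrix, against the hidden direction model with any fixed $\gamma'<\gamma$.

Condition 1 is a robust spark and constrained eigenvalue condition of the kind used for SOFAR, and it allows $p\gg n$. Conditions 4(a) and 4(b) are the planted clique conjecture and its bipartite version; see Brennan and Bresler (2020).

We do not derive Condition 4(c) from those conjectures. It is a moment matching problem in the style of Diakonikolas et al. (2017). Lemma 4 shows that $f$ is a density and that polynomials of degree $q^\delta$ fail to detect the hidden direction, for some $\delta>0$. This is the customary evidence for hardness (Kunisky et al., 2019), although it is not a proof.

A *convex penalty* is any closed proper convex function used as $\rho$ in (3). It may depend on the design, the noise level and the parameter class, but not on $Y$. It is *tractable* if, in model (4), the minimizer can be computed to within Frobenius distance one in polynomial time. As usual, we count semidefinite programs of polynomial size as tractable and ignore the discretization of Gaussian variables. The *risk* over a class is $\sup_C\mathbb E\|\widehat C-C\|_F^2$ in model (4).

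### 3.2. Main results

Throughout, $c$ denotes a positive constant whose value may change.

**Theorem 1 (Error bounds for the convex estimator).** *Assume Conditions 1 and 2. Take $\mathcal Z=\mathcal Z_1$ and*
$$R=c_0\{r(k+q)+k\log p+k(rq\log p)^{1/2}\},$$
*with $c_0$ a large constant. For every $C^*\in\mathcal C(k,r)$, with probability at least $1-3/p$,*
$$\|\widehat C-C^*\|_F^2+n^{-1}\|X(\widehat C-C^*)\|_F^2\le c\sigma^2R/n.$$

For bounded rank, one convex program thus replaces the group Lasso rate $kq$ by $q+k\sqrt{q\log p}$. The next result is the source of all our lower bounds. It is related in spirit to the large signal bias of Bellec (2018).

**Theorem 2 (Convex estimators certify).** *Let $\mathcal C$ be a set of nonzero matrices closed under multiplication by scalars $h\ge1$. Let $\mathcal T$ be a 1-Lipschitz estimator in model (4), for example (3) with any convex penalty. Suppose that its risk over $\mathcal C$ is at most $R$. Then, for every $C_0\in\mathcal C$ and every matrix $W$,*
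$$\sup_{C\in\mathcal C}\frac{\langle W,C\rangle}{\|C\|_F}\le\sqrt R+\|\mathcal T(C_0+W)-C_0\|_F.\tag{6}$$

The assumption concerns Gaussian noise, whereas the conclusion holds for every input. Combining it with optimal certificates gives our main result.

**Theorem 3 (Exact rate of tractable convex penalties).** *Assume Condition 3 and fix $\varepsilon>0$.*

*(a) A tractable penalty of the form (2) has risk $O(q+kq^{\gamma+\varepsilon})$ over $\mathcal C(k,r)$.*

*(b) Minimizing this penalty subject to $m\ge c(q+kq^{\gamma+\varepsilon})$ independent noiseless Gaussian linear measurements recovers any fixed $C\in\mathcal C(k,r)$ exactly, with probability tending to one.*

*(c) Assume Condition 4(b) if $\beta\le1/2$, and Condition 4(c) if $\beta>1/2$. Then no tractable convex penalty has risk $O\{q^{-\varepsilon}(q+kq^\gamma)\}$. This remains true over the rank-one matrices in $\mathcal C(k,r)$ whose singular value is at least $2^q$.*

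For comparison with (b), combinations of the group and nuclear norms need order $\min(kq,p)$ measurements in the worst case (Oymak et al., 2015).

The barrier in (c) is computational. The set of $Z$ with $\|I_SZ\|_2^2\le c(q+k\log p)$ for all $|S|=k$ also has the splicing property, and it contains $G$ with high probability. By Lemma 1 it attains $R_0$ for bounded rank, but it is described by exponentially many constraints.

**Theorem 4 (Error bounds for the two-step estimator).** *In model (4), for every $C\in\mathcal C(k,r)$ with $r$th singular value $d_r\ge0$,*
$$\mathbb E\|\widehat A\widehat V^T-C\|_F^2\le c\left\{R_0+r\min\left(\sqrt{pq},\ pq/d_r^2\right)\right\}.$$

Under Condition 3, $R_0$ is the minimax rate. The two-step estimator attains it for every $k$ once $d_r^2\ge p$. If $k\ge\sqrt{pq}$, it attains it at all signal strengths. Tractable convex penalties then lose the factor $q^\gamma$, which can be as large as $q^{1/2-\varepsilon}$. Table 1 gives three examples.

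*Table 1. Risk over $\mathcal C(k,1)$, up to arbitrarily small powers of $q$.*

| $p$ | $k$ | Minimax | Two-step | Best tractable convex | Group or nuclear norm |
|---|---|---|---|---|---|
| $q^2$ | $q$ | $q$ | $q^{1.5}$ | $q^{1.5}$ | $q^2$ |
| $q^2$ | $q^{1.5}$ | $q^{1.5}$ | $q^{1.5}$ | $q^{1.75}$ | $q^2$ |
| $q^5$ | $q^3$ | $q^3$ | $q^3$ | $q^{3.4}$ | $q^4$ |

We finally consider networks that are sparse on both sides. Let $p=q$. Let $\mathcal S(k,r)$ consist of the positive semidefinite matrices of rank at most $r$ with exactly $k$ nonzero rows, whose nonzero diagonal entries are at least $\sqrt r\|C\|_F/(2k)$. The last requirement says that the active variables load evenly on the layers. It does not restrict the signal strength.

**Theorem 5 (Two-way sparse networks).** *Let $k=\lceil p^\beta\rceil$ with $0<\beta<1/2$, and let $r=o(k)$.*

*(a) A polynomial-time estimator has risk $O(kr+k^2r^{-1}\log p)$ over $\mathcal S(k,r)$.*

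*(b) Under Condition 4(a), no tractable convex penalty has risk $o(k^2)$ over $\mathcal S(k,r)$. This remains true when all nonzero singular values are at least $2^p$.*

For $r\asymp\sqrt k$, the two rates are $k^{3/2}\log p$ and $k^2$. The Lasso has risk $O(k^2\log p)$, so it is already optimal among tractable convex penalties, up to a logarithm. For $r=1$, part (b) concerns the example of Uematsu et al. (2019) with $s_a=s_b=k$. No tractable convex penalty can deliver their improvement from $s_as_b$ to $s_a+s_b$.

## 4. Implementation

By the Schur complement, $\mathcal Z_1$ is described by the stated constraints on $K$ and $B$ together with
$$\begin{pmatrix}q\,\Gamma\circ K+B&Z\\Z^T&I\end{pmatrix}\succeq0.$$
Similarly, $Z\in\mathcal Z_2$ if and only if there are matrices $M_i\succeq z_iz_i^T$ with $\sum_iw_iv^TM_iv\preccurlyeq_\kappa\lambda|v|^2$. This is a semidefinite system of size $(p+q)^{O(\kappa)}$. In Theorem 3, $\kappa$ depends only on $\alpha$ and $\varepsilon$.

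The penalty (2) is the support function of the sum of $\mathcal Z$, an operator norm ball and a product of Euclidean balls. Hence (3) is dual to a semidefinite program of polynomial size. In model (4), $\widehat C$ is $Y$ minus its projection onto that sum. The set $\mathcal Z_2$ serves to locate the polynomial-time limit and is not meant for routine use.

# Supplementary Material

## A. Proofs of main results

We rescale so that $\sigma=1$ and the columns of $X$ have unit norm. The multiplier of $\rho$ in (3) is then one. Put $G=X^TE$, with rows $g_i$.

### A.1. Proof of Theorem 1

We check the hypotheses of Lemma 1 in Section B.1.

*Splicing.* If $Z''=I_SZP+I_{S^c}Z'P^\perp$, then
$$Z''Z''^T\preceq I_SZZ^TI_S+I_{S^c}Z'Z'^TI_{S^c}.$$
Combining the witnesses $(K,B)$ and $(K',B')$ in the same block diagonal way shows that $Z''\in\mathcal Z_1$.

*Radius.* Let $Z\in\mathcal Z_1\cap\mathcal C(k,r)$ have row support $S$, and let $\Pi$ project onto its column space. The Schur product theorem, applied to $c_2I-\Gamma_{SS}$, gives $(\Gamma\circ K)_{SS}\preceq c_2I$. Also $\sum_{i,j}|\Pi_{ij}|\le k\sqrt r$. Hence
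$$\|Z\|_F^2=\langle ZZ^T,\Pi\rangle\le c_2rq+bk\sqrt r\le R.$$

*Noise.* In an eigenbasis of $\Sigma$, each entry of $GG^T-(\operatorname{tr}\Sigma)\Gamma$ is a sum of $q$ independent centered variables of bounded subexponential norm. Since $q\ge\log p$, Bernstein's inequality bounds all entries by $b$ with probability at least $1-1/p$. Taking $K$ to be the all-ones matrix gives $G\in\mathcal Z_1$ on this event. ∎

### A.2. Proof of Theorem 2

Proximal maps of convex functions are 1-Lipschitz, and for any 1-Lipschitz $\mathcal T$ the map $F(y)=y-\mathcal T(y)$ is monotone. Fix $y$ and $C\in\mathcal C$. Monotonicity at $y$ and $hC+G$ gives
$$h\langle F(y)-F(hC+G),C\rangle\le\langle F(y)-F(hC+G),y-G\rangle.$$
Here $F(hC+G)=G-\Delta_h$ with $\mathbb E\|\Delta_h\|_F^2\le R$. The expectation of the right side is therefore bounded in $h$, and $\|\mathbb EF(hC+G)\|_F\le\sqrt R$. Take expectations, divide by $h$ and let $h\to\infty$. This yields
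$$\langle F(y),C\rangle\le\sqrt R\,\|C\|_F.$$
For $y=C_0+W$ we have $W=F(y)+\mathcal T(y)-C_0$, and (6) follows. ∎

We record a consequence. Suppose that $C_0$ is known and that, under some alternative, the left side of (6) is at least $\theta$ with probability tending to one. Suppose also that $\theta\to\infty$ and $R=o(\theta^2)$. Consider the test
$$\text{reject if }\ \|\mathcal T(C_0+W)-C_0\|_F\ge\theta/2.\tag{A.1}$$
By (6), its power tends to one. When $W$ is standard Gaussian, it rejects with probability at most $4R/\theta^2\to0$. An error of size one in evaluating $\mathcal T$ changes neither limit.

### A.3. Proof of Theorem 3

**Part (a).** If $\beta\le1/2$, use $\mathcal Z_1$ as in Theorem 1. If $\beta>1/2$, use $\mathcal Z_2$ with $\lambda=kq^{\gamma+\varepsilon}$ and $R=c(R_0+r\lambda)$.

To verify splicing for $\mathcal Z_2$, substitute $Pv$ in the inequality for $Z$ and $P^\perp v$ in that for $Z'$. Add the two and discard the unwanted terms, each of which is a square because $w_i=w_i^2$.

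If $Z\in\mathcal Z_2\cap\mathcal C(k,r)$, choosing $w$ to cover its support gives $\|Z\|_F^2\le r\lambda$. By Lemmas 2 and 3, $G\in\mathcal Z_2$ with probability tending to one, for a constant $\kappa$.

In both cases Lemma 1 gives $\|\widehat C-C\|_F\le c\sqrt R$ with probability at least $1/2$. The left side is a 1-Lipschitz function of $G$, so Gaussian concentration bounds its second moment by $cR$.

**Part (b).** Let $\mathcal D$ be the set of unit descent directions of $\rho$ at $C$. By (B.1), $\sup_{\Delta\in\mathcal D}\langle G,\Delta\rangle\le7\sqrt R$ with probability at least $1/2$. By concentration, the expectation $\omega$ of this supremum is at most $c\sqrt R$. Corollary 3.3 of Chandrasekaran et al. (2012) gives exact recovery with probability at least $1-e^{-m/c}$ when $m\ge c(\omega^2+1)$.

**Part (c).** We may assume that $\varepsilon$ is small. Let $\mathcal C$ be the stated rank-one class, let $C_0=2^qe_1e_1^T$, and suppose that the risk $R$ satisfies the excluded bound. The left side of (6) equals $\max_{|S|\le k}\|I_SW\|_2$. Taking $W=G$ and considering one row gives $q\le4R$. Therefore $R=O(kq^{\gamma-\varepsilon})$.

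If $\beta\le1/2$, take $k'=\lceil kq^{-\varepsilon/4}\rceil$ and $\ell=\lceil q^{1/2-\varepsilon/4}\rceil$ in Condition 4(b). Form $W$ by multiplying each sign by the absolute value of an independent standard normal variable. Under the null, $W$ is standard Gaussian. Under the alternative, the planted block has operator norm at least $\theta=(k'\ell)^{1/2}/2$ with probability tending to one. The test (A.1) contradicts Condition 4(b).

If $\beta>1/2$, take $\gamma'=\gamma-\varepsilon/2$. In the hidden direction model, with probability tending to one, at least $k/4$ rows have a component along $v$ of magnitude at least $\sqrt\mu/2$. The test (A.1) with $\theta=(k\mu)^{1/2}/4$ contradicts Condition 4(c). ∎

### A.4. Proof of Theorem 4

Put $W=G+G'$, $N=W^TW-2pI$, $\widehat P=\widehat V\widehat V^T$ and $x=\|C\widehat P^\perp\|_F$. Let $P$ be a rank-$r$ projection with $CP=C$, and let $\Pi$ project onto the column space of $C$.

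By construction, $\langle(C+W)^T(C+W),\widehat P-P\rangle\ge0$. The matrix $\widehat P-P$ has trace zero, rank at most $2r$, and squared Frobenius norm at most $2\min(r,x^2/d_r^2)$. Expanding gives
$$x^2\le2x\|\Pi W\|_F+2\sqrt r\,\|N\|_2\min(\sqrt r,x/d_r).$$
Thus $x^2\le c\{\|\Pi W\|_F^2+r\min(\|N\|_2,\|N\|_2^2/d_r^2)\}$. Since $\mathbb E\|N\|_2^2\le c(pq+q^2)$, treating $q\ge p$ and $q<p$ separately yields
$$\mathbb Ex^2\le c\{rq+r\min(\sqrt{pq},pq/d_r^2)\}.$$

Given $\widehat V$, the matrix $(Y-G')\widehat V$ equals $C\widehat V$ plus independent $N(0,2)$ noise. Each active row contributes at most $c(r+\log p)$ to the mean squared error of $\widehat A$. Each inactive row survives with probability at most $p^{-2}$, so it contributes at most $cr/p$ by the Cauchy–Schwarz inequality. Finally, $\|\widehat A\widehat V^T-C\|_F^2=x^2+\|\widehat A-C\widehat V\|_F^2$. ∎

### A.5. Proof of Theorem 5

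**Part (a).** We use diagonal thresholding (Johnstone and Lu, 2009). Let $J=\{i:Y_{ii}>\sqrt{6\log p}\}$, and let $\widehat C$ be the rank-$r$ truncated SVD of $I_JYI_J$. Then
$$\|\widehat C-I_JCI_J\|_F\le2\sqrt{2r}\,\|I_JGI_J\|_2.$$
Let $S$ be the row support of $C$. The event $J\not\subset S$ has probability at most $p^{-2}$, so $\mathbb E\|I_JGI_J\|_2^2\le ck$.

The term $\|C-I_JCI_J\|_F$ vanishes if $S\subset J$. Otherwise, the definition of $\mathcal S(k,r)$ bounds it by
$$\|C\|_F\le2kr^{-1/2}\big(\sqrt{6\log p}+\max_i|G_{ii}|\big).$$
Taking second moments proves (a).

**Part (b).** For $C_0$, take a large multiple of a block diagonal matrix with $r$ all-ones blocks of nearly equal sizes adding up to $k$. Let $A_{ij}=\pm1$ encode the graph. Draw independent uniform $\xi_i\in\{\pm1\}^r$ and standard normal $z_{ij}$. With $\operatorname{sgn}0=1$, put
$$W_{ij}=A_{ij}\operatorname{sgn}\langle\xi_i,\xi_j\rangle\,|z_{ij}|\quad(i<j),\qquad W_{ij}=z_{ij}\quad(i\ge j).$$
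Under the null, $W$ is standard Gaussian.

If $S$ is a planted clique of size $k$, let $C_{ij}=\langle\xi_i,\xi_j\rangle1\{i,j\in S\}$. Then $\|C\|_F^2=rk^2+O_P(r^2k)$, so $C\in\mathcal S(k,r)$ with probability tending to one. Moreover,
$$\langle W,C\rangle=\sum_{i<j\in S}|\langle\xi_i,\xi_j\rangle|\,|z_{ij}|+O_P(\|C\|_F).$$
The summands are pairwise independent, with mean at least $c\sqrt r$ and variance at most $r$. Hence $\langle W,C\rangle/\|C\|_F\ge ck$ with probability tending to one. This ratio does not change when $C$ is scaled up. If the risk were $o(k^2)$, the test (A.1) would contradict Condition 4(a). ∎

## B. Additional technical details

### B.1. Lemma 1 and its proof

The following argument adapts decomposability (Negahban et al., 2012) to two simultaneous structures.

**Lemma 1.** *Assume Conditions 1 and 2. Let $\mathcal Z$ have the splicing property, with $\|Z\|_F^2\le R$ on $\mathcal Z\cap\mathcal C(k,r)$, and let $R\ge cR_0$ for a large constant $c$. Let $C\in\mathcal C(k,r)$ be the true matrix. Outside an event of probability $2/p$, the inclusion $G\in\mathcal Z$ implies that, for all $\Delta$,*
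$$\rho(C+\Delta)-\rho(C)\ge\langle G,\Delta\rangle+(R/k)^{1/2}\|\Delta\|_{2,1}-7\sqrt R\,\|\Delta\|_F,\tag{B.1}$$
*and that $\|\widehat C-C\|_F^2+\|X(\widehat C-C)\|_F^2=O(R)$.*

*Proof.* Let $C=UDV^T$ be the compact SVD and $S$ the row support. Put $P=VV^T$, $\Pi=UU^T$, $\lambda_d=(R/r)^{1/2}$ and $\lambda_a=(R/k)^{1/2}$. By standard Gaussian bounds, with probability at least $1-2/p$,
$$\|I_SG\|_2\le\sqrt{c_2}(\sqrt k+\sqrt q+\sqrt{2\log p})\le\lambda_d,\qquad\max_i|Pg_i|\le\sqrt r+2\sqrt{\log p}\le\lambda_a.$$
Write $G=G_1+G_2+G_3+G_4$, where
$$G_1=I_{S^c}GP^\perp,\quad G_2=\Pi^\perp I_SGP^\perp,\quad G_3=I_{S^c}GP,\quad G_4=I_SGP+\Pi I_SGP^\perp.$$
Then $\|G_4\|_F\le2\sqrt R$. Each term of (2) absorbs one of the other three parts.

For $Z\in\mathcal Z$, both $I_SZP$ and $I_SZP+G_1$ lie in $\mathcal Z$, and $\|I_SZP\|_F\le\sqrt R$. Therefore
$$\langle I_SZP+G_1,C+\Delta\rangle\ge\langle Z,C\rangle+\langle G_1,\Delta\rangle-\sqrt R\,\|\Delta\|_F.$$
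So the first term of (2) increases by at least $\langle G_1,\Delta\rangle-\sqrt R\|\Delta\|_F$.

The matrix $\lambda_dUV^T+G_2$ is a subgradient of $\lambda_d\|\cdot\|_*$ at $C$. So the second term increases by at least $\langle G_2,\Delta\rangle-\sqrt R\|\Delta\|_F$.

The third term increases by at least
$$2\lambda_a(\|I_{S^c}\Delta\|_{2,1}-\|I_S\Delta\|_{2,1})\ge\langle G_3,\Delta\rangle+\lambda_a\|\Delta\|_{2,1}-3\sqrt R\,\|\Delta\|_F.$$
Adding these bounds proves (B.1).

For $\Delta=\widehat C-C$, optimality and (B.1) give
$$\tfrac12\|X\Delta\|_F^2+\lambda_a\|\Delta\|_{2,1}\le7\sqrt R\,\|\Delta\|_F.\tag{B.2}$$
In particular, $\|\Delta\|_{2,1}\le7\sqrt k\|\Delta\|_F$. Group the rows into blocks of size $k_1$ in decreasing order of norm. The Frobenius norms of all blocks after the first sum to at most $\|\Delta\|_{2,1}/\sqrt{k_1}$. Condition 1 now yields
$$\|X\Delta\|_F\ge\big(\sqrt{c_1}-14\sqrt{c_2k/k_1}\big)\|\Delta\|_F\ge\tfrac12\sqrt{c_1}\,\|\Delta\|_F.$$
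Substituting this into (B.2) completes the proof. ∎

### B.2. Lemma 2 and its proof

In this section and the next, $\preccurlyeq$ means $\preccurlyeq_\kappa$ for some constant $\kappa$. The symbol $L$ denotes factors of the form $c(\log q)^c$. Put
$$a_i=\langle g_i,v\rangle,\qquad Q=Q(v)=\sum_iw_ia_i^2.$$
We use four elementary rules.

1. The relation is preserved by addition and by substituting polynomials for $v$. If $0\preccurlyeq f\preccurlyeq g$ and $0\preccurlyeq f'\preccurlyeq g'$, then $ff'\preccurlyeq gg'$.
2. The Cauchy–Schwarz inequality holds for $\preccurlyeq$, by Lagrange's identity.
3. If a homogeneous polynomial $h(x,y)$ is nonnegative for $x,y\ge0$, and $f,g\succcurlyeq0$, then $h(f,g)\succcurlyeq0$. Indeed, $h$ factors into nonnegative quadratic forms and linear forms with nonnegative coefficients.
4. For each fixed $m$, $(Q/k)^m\preccurlyeq k^{-1}\sum_iw_ia_i^{2m}$. To see this, apply rule 3 to $mxy^{m-1}\le x^m+(m-1)y^m$ with $x=a_i^2$ and $y=Q/k$. Then multiply by $w_i$ and sum.

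**Lemma 2.** *Assume Condition 3 with $\beta>1/2$, and put $s=t+1$ and $\Lambda=(pq^s)^{1/2}$. For each of the values*
$$\text{(a) }\ \eta=(p/k)^{1/t},\qquad\qquad\text{(b) }\ \eta=(\Lambda/k)^{1/s},$$
*there is a fixed integer $m\ge1$ such that $Q^m\preccurlyeq(Lk\eta)^m|v|^{2m}$ with probability tending to one.*

The smaller of the two values is of order $q^\gamma$.

*Proof.* We use two standard inequalities (Tropp, 2016). For independent isotropic vectors $y_1,\dots,y_p\in\mathbb R^d$,
$$\mathbb E\Big\|\sum_iy_iy_i^T\Big\|_2\le c\big\{p+\log(2d)\,\mathbb E\max_i|y_i|^2\big\}.\tag{B.3}$$
For fixed $d\times d$ matrices $M_l$ and independent signs $\epsilon_l$,
$$\mathbb E\Big\|\sum_l\epsilon_lM_l\Big\|_2^2\le c\log(2d)\Big(\Big\|\sum_lM_lM_l^T\Big\|_2+\Big\|\sum_lM_l^TM_l\Big\|_2\Big).\tag{B.4}$$
By Markov's inequality, a bound in expectation holds with probability tending to one after enlarging $L$. Note that $q^t\le p\le q^s$.

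*Step 1: moments.* Fix $m$ and let $M=\mathbb E\,g_1^{\otimes m}(g_1^{\otimes m})^T$, acting on symmetric tensors. Projection onto the top Hermite degree shows that $M\succeq I$. Apply (B.3) to $M^{-1/2}g_i^{\otimes m}$. With probability tending to one,
$$\sum_ig_i^{\otimes m}(g_i^{\otimes m})^T\preceq L(p+q^m)M.$$
The quadratic form of $M$ at $v^{\otimes m}$ is $(2m-1)!!\,|v|^{2m}$. Hence
$$\sum_ia_i^{2m}\preccurlyeq L(p+q^m)|v|^{2m}.\tag{B.5}$$
Taking $m=t$ and using rule 4 proves (a).

*Step 2: a matrix bound.* Let $H_{i,j}=|v|^j\mathrm{He}_j(a_i/|v|)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. This is a homogeneous polynomial of degree $j$ in $v$. Let $\Phi_i$ be the $q\times q^t$ flattening of the symmetric tensor that represents $H_{i,s}$. This tensor is the Wick power of $g_i$ of order $s$.

Define a symmetric block matrix $N$ by $N_{ii}=0$ and $N_{ij}=\Phi_j^T\Phi_i$ for $i\ne j$. The reversed order of the factors is a device from tensor certification; see Ge and Ma (2015). We claim that
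$$\mathbb E\|N\|_2\le L\Lambda.\tag{B.6}$$

Write $G=(2s)^{-1/2}\sum_{j=1}^{2s}G^{(j)}$, with independent standard Gaussian matrices $G^{(j)}$. Put
$$y_i=g_i^{(2)}\otimes\cdots\otimes g_i^{(s)},\qquad y_i'=g_i^{(s+2)}\otimes\cdots\otimes g_i^{(2s)}.$$
A product of independent centered Gaussian variables is a Wick product, and conditional expectation acts on a Wick product factor by factor. Thus both $g_i^{(1)}y_i^T$ and $g_i^{(s+1)}y_i'^T$ have conditional mean $(2s)^{-s/2}\Phi_i$ given $G$. Different rows are conditionally independent. Deleting the diagonal blocks of a matrix at most doubles its norm. Jensen's inequality therefore gives $\mathbb E\|N\|_2\le c\,\mathbb E\|N'\|_2$, where
$$N'_{ij}=\langle g_i^{(1)},g_j^{(s+1)}\rangle\,y_j'y_i^T\quad\text{for all }i,j.$$

For $l\le q$, let $A_l$ have rows $g_{il}^{(1)}y_i^T$ and let $B_l$ have rows $g_{jl}^{(s+1)}y_j'^T$. Up to a permutation of columns, $N'=\sum_lA_l\otimes B_l^T$. Changing the signs of the $A_l$ does not change the joint law, so (B.4) applies conditionally. Its first term is
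$$\Big\|\sum_lA_lA_l^T\otimes B_l^TB_l\Big\|_2\le\Big\|\sum_lA_lA_l^T\Big\|_2\max_l\|B_l\|_2^2.$$
The two factors on the right are independent. The matrix $\sum_lA_lA_l^T$ is the Gram matrix of the isotropic vectors $g_i^{(1)}\otimes y_i$, so by (B.3) its expected norm is at most $Lq^s$. The second factor is at most $\|G^{(s+1)}\|_\infty^2\|\sum_jy_j'y_j'^T\|_2$, whose mean is at most $Lp$. The second term of (B.4) is handled symmetrically. This proves (B.6).

*Step 3: the certificate.* Let $e=0$ if $s$ is even and $e=1$ if $s$ is odd. Put $m=s+e$, $x_i=w_ia_i^e$ and $T=\sum_ix_iH_{i,s}$.

The expression $a_i^eH_{i,s}$ is a homogeneous polynomial in $(a_i^2,|v|^2)$ with leading term $a_i^m$. By rule 3, $a_i^m\preccurlyeq2a_i^eH_{i,s}+c|v|^m$. Applying rule 4 with exponent $m/2$ and squaring, we obtain
$$(Q/k)^m\preccurlyeq8T^2/k^2+c|v|^{2m}.\tag{B.7}$$

Next let
$$F_i=\Phi_iv^{\otimes t}=s^{-1}\nabla_vH_{i,s}=H_{i,s-1}\,g_i-(s-1)H_{i,s-2}\,v.$$
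Then $T=\langle v,\sum_ix_iF_i\rangle$. With $\zeta=x\otimes v^{\otimes t}$, rule 2 gives
$$T^2\preccurlyeq|v|^2\Big(\sum_ix_i^2|F_i|^2+\zeta^TN\zeta\Big).$$
With probability tending to one, $\max_i|g_i|^2\le2q$. By rule 3 and (B.5),
$$\sum_ix_i^2|F_i|^2\preccurlyeq cq\sum_i\big(a_i^{2m-2}+|v|^{2m-2}\big)\preccurlyeq Lq(p+q^{m-1})|v|^{2m-2}.$$
By (B.6), $\zeta^TN\zeta\preccurlyeq L\Lambda|\zeta|^2=L\Lambda k(Q/k)^e|v|^{2t}$.

Let $\eta=(\Lambda/k)^{1/s}\ge1$. We check that $q(p+q^{m-1})\le2k^2\eta^m$, using $k\ge\sqrt p$.

- If $s$ is even, then $q^{m-1}\le p$ and $k^2\eta^m=k\Lambda\ge pq^{s/2}\ge pq$.
- If $s$ is odd, then $s\ge3$, $q^{m-1}\le pq$ and $k\eta\ge\sqrt{pq}$. Hence $k^2\eta^m=\Lambda k\eta\ge pq^{(s+1)/2}\ge pq^2$.

Substituting into (B.7) yields
$$(Q/k)^m\preccurlyeq L\big\{(Q/k)^e(\eta|v|^2)^s+(\eta|v|^2)^m\big\}.$$
For $e=0$ this is (b). For $e=1$, Young's inequality and rule 3 bound the first term on the right by $\frac12(Q/k)^m+L(\eta|v|^2)^m$. Rearranging gives (b) again. ∎

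### B.3. Lemma 3 and its proof

Lemma 2 bounds a power of $Q$, whereas splicing requires a bound on $Q$ itself. Taking roots is not a valid operation for $\preccurlyeq$, so a further argument is needed.

**Lemma 3.** *If $Q^m\preccurlyeq\lambda^m|v|^{2m}$, then $Q\preccurlyeq2q^{1/(2J)}\lambda|v|^2$ for every fixed integer $J\ge1$.*

*Proof.* Rescale so that $\lambda=1$. Let $M=\sum_iw_ig_ig_i^T$, so that $Q(v)=v^TMv$. Since $Q(v-Mv)\succcurlyeq0$, we have $2|Mv|^2\preccurlyeq Q(v)+Q(Mv)$. Rules 1 and 3 give
$$|Mv|^{2m}\preccurlyeq\tfrac12\{Q(v)^m+Q(Mv)^m\}\preccurlyeq\tfrac12\{|v|^{2m}+|Mv|^{2m}\}.$$
Thus $|Mv|^{2m}\preccurlyeq|v|^{2m}$. Iterating gives $|M^Je_l|^{2m}\preccurlyeq1$ for each coordinate vector $e_l$. The inequality $mx\le x^m+m-1$ then gives $|M^Je_l|^2\preccurlyeq1$. By rule 2,
$$|M^Jv|^2=\sum_l\langle M^Je_l,v\rangle^2\preccurlyeq q|v|^2.$$

Put $\theta=q^{1/(2J)}$. The polynomial $1-x/\theta+(x/\theta)^{2J}$ is nonnegative on $\mathbb R$, so it equals $\sum_jh_j(x)^2$ for some polynomials $h_j$. Consequently,
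$$|v|^2-Q/\theta+|M^Jv|^2/q=\sum_j|h_j(M)v|^2\succcurlyeq0.$$
The last two displays give $Q\preccurlyeq2\theta|v|^2$. ∎

### B.4. Lemma 4 and its proof

**Lemma 4.** *Assume Condition 3. For large $q$, the function $f$ in Definition 2 is a probability density. Let $\mathcal L^{\le\kappa}$ be the orthogonal projection, under the standard Gaussian law, of the likelihood ratio of the hidden direction model onto polynomials of degree at most $\kappa$. There is $\delta>0$ such that $\|\mathcal L^{\le\kappa}\|^2=1+o(1)$ for $\kappa\le q^\delta$.*

*Proof.* The function $\psi$ solves a fixed nonsingular linear system whose right side is $O(\pi\mu^t)$. Since $\gamma'<\alpha(1-\beta)/t$, we have $\sup|\psi|=o(1)$. Hence $f\ge0$, and $f$ integrates to one by construction.

Let $h_j$ be the orthonormal Hermite polynomials and put $b_j=\int h_jf$. Then $b_j=0$ for odd $j$ and for $1\le j\le2t$. For $l>t$,
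$$b_{2l}=\frac{\pi\mu^l}{\sqrt{(2l)!}}-\int h_{2l}\psi\phi,\qquad\text{so}\qquad b_{2l}^2\le2\pi^2\mu^{2l}+1.$$

Let $z$ be the inner product of two independent uniform unit vectors in $\mathbb R^q$. By Hermite orthogonality, $\|\mathcal L^{\le\kappa}\|^2$ is the expectation of the power series $(1+\sum_{l>t}b_{2l}^2z^{2l})^p$ truncated at degree $\kappa$. Its coefficients are nonnegative, and $\mathbb Ez^{2l}\le(\kappa/q)^l$ for $2l\le\kappa$.

Since $\gamma'<1/2$, we have $\mu^2\kappa/q\le1/2$ for small $\delta$ and large $q$. Therefore
$$0\le\log\|\mathcal L^{\le\kappa}\|^2\le p\sum_{l>t}b_{2l}^2(\kappa/q)^l\le\frac{k^2}p\Big(\frac{\mu^2\kappa}q\Big)^{t+1}+2p\Big(\frac\kappa q\Big)^{t+1}.$$
At $\delta=0$, the exponents of $q$ in the two terms are $\alpha(2\beta-1)+(2\gamma'-1)(t+1)$ and $\alpha-t-1$. The first is negative by (5), and the second by the definition of $t$. Both terms therefore tend to zero for small $\delta>0$. ∎
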